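# Exact Capacities of Symmetric Private Information Retrieval from MDS Coded Storage with Many Colluding Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric private information retrieval of one of $K\ge2$ files, each stored separately on $N$ servers with a linear $(N,M)$-MDS code, $M\ge2$. Any $T<N$ servers may collude, all servers know a common random string, and the user follows the protocol. Wang and Skoglund found the capacity $1-\frac{M+T-1}{N}$ for linear schemes with query-independent masks and conjectured that it holds for all schemes. For generalized Reed–Solomon storage we show that the conjecture fails for all such $N,M,T,K$. For this storage we also show that the capacity equals the replicated-storage value $1-\frac TN$ if and only if $M\le T$ and $(K-1)(M-1)(N-T)\le M(T-1)$.

When $N<M+T$, the conjecture predicts capacity zero. For every linear MDS code with $T\ge N/2$, $N-T<M<N$ and $(K-1)(M+T-N)\ge M(T-1)$, we prove that the capacity is $\frac{TM}{N(M+(K-1)(M+T-N))}$. A third exact formula covers $M\ge T\ge N/2$ with $K(N-M)\le N$. In all three regimes we also determine the least common randomness needed. The converses apply to nonlinear schemes, and the constructions have zero error and perfect privacy.

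## I. Introduction

In private information retrieval (PIR), a user reads one file from a set of servers and hides from them which file it is [1]. Symmetric PIR (SPIR) also hides the remaining files from the user, which requires randomness shared by the servers [2]. For long files, efficiency is measured by the ratio of file size to download size. The supremum of this ratio is the capacity.

The PIR capacity is known for replicated storage [3], for replicated storage with $T$ colluding servers [4], and for MDS coded storage without collusion [5]. For replicated storage the SPIR capacity is $1-\frac1N$ without collusion [6] and $1-\frac TN$ with collusion [7].

Less is known when coding and collusion occur together. The Schur-product scheme of [8] has rate $1-\frac{M+T-1}{N}$. Sun and Jafar [9] disproved the PIR capacity formula conjectured in [8], solved the case $K=2$, $M=N-1$, and showed that the PIR capacity tends to zero with $K$ if $N<M+T$. Further PIR schemes, and capacities for special cases and restricted classes, appear in [10], [11].

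For the symmetric problem, called MDS-TSPIR, Wang and Skoglund [12] considered answers formed by an inner product plus a mask that does not depend on the query. They obtained capacity $1-\frac{M+T-1}{N}$ with common randomness at least $\frac{M+T-1}{N-M-T+1}$ times the file size, and conjectured the same for general schemes. Holzbaur et al. [13] proved this capacity for linear schemes whose randomness is matched to the code. The work closest to ours is that of Wang, Sun and Skoglund [14]. They solved the case $T=1$ with fully shared randomness and found a capacity that depends on $K$ and exceeds $1-\frac MN$. We know of no earlier exact SPIR capacity for unrestricted schemes with $M\ge2$, $2\le T<N$ and a finite number of files.

In this work we determine this capacity, and the randomness threshold, in three regimes. For generalized Reed–Solomon (GRS) storage they include all instances with $T=N-1$, and all instances with $T\ge N/2$ in which $K=2$ or $M\ge N-1$. The main construction starts from a Schur-product scheme that resists fewer than $T$ colluders. It multiplies each server's query by a secret invertible matrix, and a counting argument shows that the result resists $T$ colluders. As in [14], the user chooses how the common randomness enters the answers.

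## II. Model

### A. Notations

We write $[a:b]=\{a,\dots,b\}$, $x^+=\max\{x,0\}$ and $X_{\mathcal N}=(X_n)_{n\in\mathcal N}$. Entropies are in $q$-ary units, and distances between distributions are $\ell_1$ distances. The Schur product $P*P'$ of two codes is the span of the coordinatewise products of their words. The space of vectors supported on $\mathcal N$ is $\mathbb F_q^{\mathcal N}$. Throughout, $K\ge2$, $2\le M\le N$, $1\le T<N$, and
$$u=N-T,\qquad r=N-M,\qquad m=M+T-N .$$

### B. Problem Description

**Database:** The files $W=(W_1,\dots,W_K)$ are independent and uniform on $\mathbb F_q^L$. The scheme may choose $L$ to be any multiple of $M$.

**Storage:** Fix a linear $(N,M)$-MDS code $\mathcal C$. Each file is cut into *stripes* of $M$ symbols, and each stripe is encoded with $\mathcal C$. Node (server) $n$ stores the vector $D_n$ of all $n$th coordinates. Thus the contents of any $M$ nodes are independent, and
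$$H(W_k\mid D_{\mathcal N})=L(1-|\mathcal N|/M)^+ .$$

**User queries:** The desired index $\kappa$ is uniform on $[1:K]$. To retrieve $W_k$, the user sends $Q_n^{[k]}$ to node $n$. The collection of all $Q_n^{[k]}$ is denoted by $\mathcal Q$.

**Node common randomness:** Every node knows a finite random variable $S$ that the user does not know. The variables $W,S,\mathcal Q,\kappa$ are independent.

**Node answers:** Node $n$ returns an arbitrary function $A_n^{[k]}=f_n(Q_n^{[k]},D_n,S)$.

**$T$-private SPIR:** A scheme is *good* if $W_k$ is a function of $(A^{[k]}_{[1:N]},\mathcal Q)$ for every $k$, and
$$I(\kappa;Q_{\mathcal T}^{[\kappa]},A_{\mathcal T}^{[\kappa]},D_{\mathcal T},S)=0\quad\text{for all }|\mathcal T|=T\qquad\text{(user-privacy)},$$
$$I(W_{\bar k};A^{[k]}_{[1:N]},\mathcal Q)=0\quad\text{for all }k\qquad\text{(database-privacy)}.$$
Here $W_{\bar k}$ denotes the files other than $W_k$. User-privacy holds exactly when the law of each $Q^{[k]}_{\mathcal T}$ does not depend on $k$.

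**Definition 1.** The *rate* of a good scheme is $R=L/\sum_nH(A_n^{[k]})$. Its *secrecy rate* is $H(S)/L$.

**Definition 2.** A pair $(R,\rho)$ is *achievable* if, for each $\varepsilon>0$, some good scheme has rate at least $R-\varepsilon$ and secrecy rate at most $\rho+\varepsilon$. Let $C(\rho)$ be the supremum of such $R$, or $0$ if there is none. The *capacity* is $C=\sup_\rho C(\rho)$.

## III. Main Result

For $1\le b<N$ define
$$C_b=\frac{1-b/N}{1+(K-1)(1-b/M)^+}.$$

**Theorem 1.** *In each of the three cases below,*
$$C(\rho)=\begin{cases}C^*,&\rho\ge 1/C^*-1,\\ 0,&\text{otherwise.}\end{cases}$$

*(a) $\mathcal C$ is a GRS code, $M\le T$ and $(K-1)(M-1)(N-T)\le M(T-1)$. Then*
$$C^*=1-\frac TN .$$

*(b) $\mathcal C$ is any linear MDS code, $M\ge T\ge N/2$ and $K(N-M)\le N$. Then*
$$C^*=C_T=\frac{(N-T)M}{N\,(M+(K-1)(M-T))}.$$

*(c) $\mathcal C$ is any linear MDS code, $T\ge N/2$, $N-T<M<N$ and $(K-1)(M+T-N)\ge M(T-1)$. Then*
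$$C^*=C_{N-T}=\frac{TM}{N\,(M+(K-1)(M+T-N))}.$$

*Moreover, if either inequality in (a) fails, then $C<1-\frac TN$ for every linear MDS code.*

Two further results apply outside these regimes.

**Theorem 2.** *Let $\mathcal C$ be any linear MDS code, with $T\le N/2$ and $N<M+T$. As $K\to\infty$,*
$$\frac1C=\frac NM\left[\frac{(K-1)(M+T-N)}{T}+\frac{M}{N-T}+\frac{(N-2T)(N-M)}{T^2}\right]+O\!\left(\frac1K\right).$$

**Theorem 3.** *Let $\mathcal C$ be a GRS code and $N\ge M+T$. For every $K\ge2$, some good scheme has rate above $1-\frac{M+T-1}{N}$ and secrecy rate below $\frac{M+T-1}{N-M-T+1}$.*

*Remark:*

1. For GRS storage, Theorem 1 settles the following families completely:
   - $T=N-1$, for all $M$ and $K$, by (a) and (c), or by (b) if $M=N$;
   - $K=2$ and $T\ge N/2$, for all $M$, by (a) and (b);
   - $M\ge N-1$ and $T\ge N/2$, for all $K$, by (b) and (c).
2. The gain over [12] is unbounded. For GRS storage with $K=2$ and $M=T=N/2$, the capacity is $\frac12$ rather than $\frac1N$. For $(N,M,T)=(3,2,2)$ it is $\min\{\frac13,\frac4{3(K+1)}\}$ rather than zero.
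3. Section V gives a positive rate whenever $N<M+T$. Together with Theorem 3, this refutes the conjecture of [12] for GRS storage and all $M\ge2$. The failure at $T=1$ is due to [14]. The results of [12], [13] for restricted schemes are unaffected, since our masks depend on the queries.
4. We do not determine the exact capacity for all parameters. For example, for $T\ge N/2$ and $N<M+T$, finitely many values of $K$ may lie between (a) or (b) and (c).

## IV. Converse

Fix a good scheme. In this section every entropy and mutual information is conditioned on $\mathcal Q$, which we omit from the notation. Write $A_n=A_n^{[1]}$ and
$$E=H(A_{[1:N]}),\qquad \Delta=\sum_nH(A_n),\qquad\text{so that}\quad R\le L/\Delta\le L/E .$$
Put $Z_j=(W_{[1:K-j]},S)$, which leaves $j$ files unknown, and $Z=Z_{K-1}=(W_1,S)$. Given $Z_j$ and $\mathcal Q$, any $M$ answers are independent, because the corresponding stored data are.

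**Lemma 4.** *If $|\mathcal N|\le T$, an entropy involving only answers from $A_{\mathcal N}^{[k]}$ and fixed functions of $(W,S)$ does not depend on $k$.*

*Proof:* Given $\mathcal Q$, the law of $(W,S,A^{[k]}_{\mathcal N})$ is determined by the value of $Q^{[k]}_{\mathcal N}$. The law of $Q^{[k]}_{\mathcal N}$ is the same for all $k$. $\Box$

**Lemma 5.** *If $|\mathcal N|\le T$, then $I(W_1;A_{\mathcal N})=0$. Also, $H(S)\ge E-L$.*

*Proof:* By Lemma 4 and database-privacy, $I(W_1;A_{\mathcal N})=I(W_1;A^{[2]}_{\mathcal N})=0$. Since $A_{[1:N]}$ determines $W_1$, database-privacy gives $I(W_{\bar1};A_{[1:N]},W_1)=0$. Hence $I(W;A_{[1:N]})=L$, and $E=L+H(A_{[1:N]}\mid W)\le L+H(S)$. $\Box$

**Lemma 6.** *For $1\le b\le T$,*
$$\Big(1-\frac bN\Big)E\ \ge\ L+\operatorname*{avg}_{|\mathcal N|=b}H(A_{\mathcal N^c}\mid A_{\mathcal N},Z).$$

*Proof:* By decodability and Lemma 5,
$$E-H(A_{\mathcal N})=H(W_1,A_{\mathcal N^c}\mid A_{\mathcal N})=L+H(A_{\mathcal N^c}\mid A_{\mathcal N},W_1).$$
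Conditioning on $S$ can only lower the last term. Now average and use Han's inequality [15], $\operatorname{avg}H(A_{\mathcal N})\ge\frac bNE$. $\Box$

The next lemma, and the recursion in Theorem 10, adapt the PIR bound of [9] for $N<M+T$.

**Lemma 7.** *If $|\mathcal N|=b\ge N-T$, then for all $j$ and $k$,*
$$H(A^{[k]}_{\mathcal N^c}\mid A^{[k]}_{\mathcal N},Z_j)\ge jL(1-b/M)^+ .$$

*Proof:* The pair $(D_{\mathcal N},S)$ determines the answers of the nodes in $\mathcal N$. Since $|\mathcal N^c|\le T$, Lemma 4 gives, for each $i$,
$$H(W_i\mid A^{[k]}_{\mathcal N^c},D_{\mathcal N},S)=H(W_i\mid A^{[i]}_{\mathcal N^c},D_{\mathcal N},S)=0.$$
So the left side of the claim is at least
$$H(A^{[k]}_{\mathcal N^c}\mid D_{\mathcal N},Z_j)\ge H(W\mid D_{\mathcal N},Z_j)=jL(1-b/M)^+.\qquad\Box$$

**Theorem 8.** *Every good scheme satisfies $R\le C^*$ and $H(S)/L\ge1/C^*-1$ for $C^*=1-T/N$. If $T\ge N/2$, the same holds for $C^*=C_T$ and for $C^*=C_{N-T}$.*

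*Proof:* Lemma 6 with $b=T$ gives $E\ge L/(1-T/N)$. If $N-T\le b\le T$, Lemmas 6 and 7 give $E\ge L/C_b$. Conclude from $R\le L/E$ and $H(S)\ge E-L$. $\Box$

**Theorem 9.** *If $C=1-T/N$, then $M\le T$ and $(K-1)(M-1)u\le M(T-1)$.*

*Proof:* Let $\delta$ be the average of $H(A_n\mid A_{\mathcal T},Z)$ over all $|\mathcal T|=T$ and $n\notin\mathcal T$. Lemma 6 gives $u\Delta/N\ge L+\delta$. Along a sequence of good schemes with rates tending to $u/N$, we therefore have
$$\frac{\Delta}{NL}\to\frac1u,\qquad\frac\delta L\to0. \tag{1}$$

Suppose $M>T$. Any $T+1$ answers are then independent given $Z$, so by Lemma 4,
$$N\delta=\sum_nH(A_n\mid Z)=\sum_nH(A_n^{[2]}\mid Z)\ge H(W_2\mid Z)=L.$$
This contradicts (1).

For the second inequality, take a set $\mathcal J$ of $T-1$ nodes and a node $v\notin\mathcal J$, and put $\mathcal T=\mathcal J\cup\{v\}$. For $k\ge2$,
$$\begin{aligned}
H(W_k\mid A_{\mathcal J},D_v,Z)&=H(W_k\mid A^{[k]}_{\mathcal J},D_v,Z)\\
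&\le\sum_{n\notin\mathcal T}H(A_n^{[k]}\mid A^{[k]}_{\mathcal J},D_v,Z)\\
&=\sum_{n\notin\mathcal T}H(A_n\mid A_{\mathcal J},D_v,Z)\\
&\le\sum_{n\notin\mathcal T}H(A_n\mid A_{\mathcal T},Z).
\end{aligned}$$
Both equalities follow from Lemma 4, because each term involves at most $T$ answers. Both inequalities use that $(D_v,S)$ determines the answer of node $v$, and the first also uses decodability. Next,
$$(K-1)(1-1/M)L=H(W\mid D_v,Z)\le H(A_{\mathcal J})+\sum_{k\ge2}H(W_k\mid A_{\mathcal J},D_v,Z).$$
Averaging over $(\mathcal J,v)$ gives
$$(K-1)(1-1/M)L\le(T-1)\Delta/N+(K-1)u\delta .$$
Divide by $L$ and apply (1). $\Box$

**Theorem 10.** *If $T\le N/2$ and $m\ge1$, every good scheme satisfies*
$$\frac1R\ge\frac NM\left[\frac{(K-1)m}{T}+\frac Mu+\frac{(u-T)r}{T^2}\Big(1-\big(\tfrac uN\big)^{K-1}\Big)\right].$$

*Proof:* Measure entropy in units of $L/M$. Let $a_j=\frac1N\sum_nH(A_n^{[k]}\mid Z_j)$, which does not depend on $k$. Since $u<M$, any $u$ answers are independent given $Z_j$. Lemma 7 with $b=u$, averaged over $\mathcal N$, gives
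$$H(A^{[k]}_{[1:N]}\mid Z_j)\ge ua_j+jm\quad\text{for all }k. \tag{2}$$
For $j\ge1$ take $k=K-j+1$. Decodability and (2) yield
$$Na_j\ge H(A^{[k]}_{[1:N]}\mid Z_j)=M+H(A^{[k]}_{[1:N]}\mid Z_{j-1})\ge M+ua_{j-1}+(j-1)m .$$
Using $a_0=0$ and $MT-Nm=ur$, induction gives
$$a_j\ge\frac{jm}T+\frac{ur}{T^2}\big(1-(u/N)^j\big).$$
Finally, Lemma 6 with $b=T$ and (2) give
$$\frac uNE\ge M+H(A_{[1:N]}\mid Z)-Ta_{K-1}\ge M+(K-1)m+(u-T)a_{K-1}.$$
Since $u\ge T$, we may substitute the bound on $a_{K-1}$. In these units $1/R\ge E/M$. $\Box$

## V. Achievability

We first show that approximate user-privacy and occasional decoding failures can be removed at vanishing cost. We then build queries with these weaker guarantees.

**Database and storage:** A stripe over an extension of $\mathbb F_q$ is a tuple of stripes over $\mathbb F_q$, and $\mathcal C$ remains MDS over the extension. We may therefore assume that $q$ is as large as needed, and in particular $q\ge N$. A *block* contains $\alpha$ stripes of each file and a uniform key $S\in\mathbb F_q^\sigma$.

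**Answers:** A *query tuple* consists of $N$ matrices $Q_n$ of size $d\times(K\alpha+\sigma)$. Node $n$ returns $Q_n\binom{D_n}{S}$.

Consider the distribution of the answers for fixed files and a uniform key. We call the tuple *$k$-safe* if this distribution depends on the files only through $W_k$, and the distribution of any $T$ answers does not depend on the files at all. Its *$k$-yield* is the number of stripes of $W_k$ that are functions of the answers.

The first step of the next proof is an analogue of the repair of almost $k$-wise independent distributions [16]; see also [17]. The second uses the idea, found in [18], of running all query realizations in random order.

**Lemma 11.** *Let $\mu_1,\dots,\mu_K$ be distributions on query tuples with rational probabilities. Suppose each $\mu_k$ is supported on $k$-safe tuples and has expected $k$-yield at least $\beta>0$. Suppose also that its marginal on any $T$ nodes is within $\varepsilon$ of that of $\mu_1$. Put $\beta'=\beta/(1+3^NK\varepsilon)$. Then $\big(\frac{M\beta'}{Nd},\frac{\sigma}{M\beta'}\big)$ is achievable.*

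*Proof:* *Perfect privacy.* Let $\pi_{\mathcal I}$ replace the queries outside $\mathcal I$ by zero matrices, and let it act on signed measures by push-forward. Define
$$\nu_k=\sum_{|\mathcal J|\le T}\ \sum_{\mathcal I\subseteq\mathcal J}(-1)^{|\mathcal J\setminus\mathcal I|}\,\pi_{\mathcal I}(\mu_k-\mu_1).$$
There are at most $3^N$ terms, each with total mass zero and norm at most $\varepsilon$.

Let $|\mathcal T|=T$. Since $\pi_{\mathcal T}\pi_{\mathcal I}=\pi_{\mathcal T\cap\mathcal I}$, applying $\pi_{\mathcal T}$ cancels the inner sum unless $\mathcal J\subseteq\mathcal T$. Möbius inversion then gives $\pi_{\mathcal T}\nu_k=\pi_{\mathcal T}(\mu_k-\mu_1)$. Let $\lambda=\sum_k|\nu_k|$, which has mass $\eta\le3^NK\varepsilon$, and set
$$\mu_k'=\frac{\mu_k-\nu_k+\lambda}{1+\eta}.$$
This is a rational probability distribution with $\mu'_k\ge\mu_k/(1+\eta)$, so its expected $k$-yield is at least $\beta'$. Its marginals on $T$ nodes do not depend on $k$.

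A tuple in the support of $\lambda$ keeps at most $T$ queries of a safe tuple and is zero elsewhere. Its answers are thus independent of the files. Hence $\mu'_k$ is supported on $k$-safe tuples.

*Zero error.* Choose $N_0$ such that all $N_0\mu'_k(\omega)$ are integers, and $\tau$ with $q^\tau\ge N_0\alpha$. Let each file have $L_0=\lfloor N_0\beta'\rfloor$ stripes over $\mathbb F_{q^\tau}$. Encode them into $N_0\alpha$ stripes with a Reed–Solomon code, and split these into $N_0$ blocks. By linearity, each node can compute its share of every block.

The user lists each tuple $\omega$ exactly $N_0\mu'_k(\omega)$ times and assigns the list to the blocks in uniformly random order. Each tuple is applied to the $\tau$ components of its block, with a fresh key every time.

Any $T$ nodes see a random ordering of a multiset that does not depend on $k$, so user-privacy holds. All tuples are $k$-safe and the keys are independent, so database-privacy holds. The user always obtains at least $L_0$ coded stripes of $W_k$, and these determine $W_k$. The file size is $\tau ML_0$, the download is at most $\tau N_0Nd$, and the key size is $\tau N_0\sigma$. Let $N_0\to\infty$. $\Box$

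**Queries:** Let $W_k$ be desired. We let $\alpha\to\infty$ with $N,M,T,K,q$ fixed, and put $\gamma=\lceil\sqrt\alpha\,\rceil$. The $d$ rows of a query are called *slots*. Slot $i$ is specified by:

- an MDS *key code* $Y_i\subseteq\mathbb F_q^N$ of dimension at least $T$;
- for each undesired stripe $j$, a linear code $P_{ij}$ with $P_{ij}*\mathcal C\subseteq Y_i$;
- a set $\mathcal N_i$ of nodes.

Take $\sigma=\sum_i\dim Y_i+\gamma$. In slot $i$, the user draws a uniform word of $P_{ij}$ for each undesired stripe $j$, of $\mathbb F_q^{\mathcal N_i}$ for each desired stripe, and of $Y_i$ for each key symbol. All draws are independent. Their $n$th coordinates form a $d\times(K\alpha+\sigma)$ matrix $B_n$. The user sends
$$Q_n=\Gamma_nB_n,$$
where $\Gamma_1,\dots,\Gamma_N$ are independent uniform invertible $d\times d$ matrices.

**Lemma 12.** *Let $f(\mathcal N)=\sum_i\min\{N-\dim Y_i,\ |\mathcal N\cap\mathcal N_i|\}$. Suppose $f(\mathcal N)-s\alpha\to\infty$ whenever $1\le s\le M$ and $|\mathcal N|\ge r+s$. Then, with probability $1-o(1)$, the tuple is $k$-safe and has $k$-yield $\alpha$.*

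*Proof:* The $\Gamma_n$ affect neither safety nor yield, so we ignore them. The key columns are $\sigma$ independent uniform elements of $\mathbf Y=\prod_iY_i$. They span $\mathbf Y$ with probability at least $1-q^{-\gamma}$. The undesired files contribute an element of $\mathbf Y$. When the key columns span, the answers are thus uniform on a coset of $\mathbf Y$ determined by $W_k$. Any $T$ answers are uniform, because each $Y_i$ is MDS of dimension at least $T$. This proves safety.

The coset determines $W_k$ unless some nonzero value of $W_k$ contributes an element of $\mathbf Y$. Fix a nonzero value. Let its $\alpha$ codewords span $\Lambda\subseteq\mathcal C$, of dimension $s$ and support $\mathcal N$. The Singleton bound gives $|\mathcal N|\ge r+s$.

The contribution of this value to slot $i$ is uniform on $\mathbb F_q^{\mathcal N\cap\mathcal N_i}$, independently over $i$. As the $Y_i$ are MDS, the whole contribution lies in $\mathbf Y$ with probability $q^{-f(\mathcal N)}$. Each $\Lambda$ accounts for at most $q^{s\alpha}$ values, and the number of subspaces $\Lambda$ is independent of $\alpha$. A union bound completes the proof. $\Box$

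We use two choices of slots.

**Case 1.** Choose an integer $e$ with $1\le e\le\min\{u,r\}$. Put $t=r-e+1$ and $\ell=T-t=m+e-1$, and assume $\ell\ge1$. We need MDS codes $P$ and $Y$, of dimensions $t$ and $N-e$, with $P*\mathcal C\subseteq Y$.

- If $\mathcal C$ is GRS, take the Reed–Solomon code $P$ on the same evaluation points and $Y=P*\mathcal C$, as in [8].
- If $e=1$, take $P=\mathcal C^\perp$ and the zero-sum code $Y$. This works for every linear MDS code.

Choose reals $x,y,p\ge0$ with
$$ex+Np=M,\qquad Tp\le\ell,\qquad(T-1)x+Ty\ge(K-1)(\ell-Tp). \tag{3}$$
Put $\hat x=\lceil x\alpha\rceil+\gamma$, $\hat y=\lceil y\alpha\rceil+\gamma$, $\hat p=\lfloor p\alpha\rfloor$ and $\hat z=\lceil N\hat p/u\rceil$. The slots are as follows.

| Type | Number of slots | $Y_i$ | $P_{ij}$ | $\mathcal N_i$ |
|---|---|---|---|---|
| I | $\hat x$ | $Y$ | $P$ | $[1:N]$ |
| II | $\hat y$ | $\mathbb F_q^N$ | $\mathbb F_q^N$ | $[1:N]$ |
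| III | $\hat p$ per undesired file | $\mathbb F_q^N$ | $\mathbb F_q^N$ on that file, $0$ elsewhere | $\emptyset$ |
| IV | $\hat z$ | dimension $T$ | $0$ | see below |

For type IV, write the sequence $1,\dots,N$ a total of $\hat p$ times and cut it into $\hat z$ consecutive pieces of length at most $u$. These pieces are the sets $\mathcal N_i$. Each node lies in exactly $\hat p$ of them.

For $|\mathcal N|\ge r+s$ we have $f(\mathcal N)=e\hat x+\hat p|\mathcal N|$. Since $p\le1$,
$$ex+p(r+s)=M-p(M-s)\ge s.$$
So $f(\mathcal N)\ge s\alpha+\gamma-O(1)$, and Lemma 12 applies. Moreover,
$$\frac d\alpha\to d_0=x+y+(K-1)p+\frac{Np}u,\qquad\frac\sigma\alpha\to Nd_0-M. \tag{4}$$

**Case 2** ($M\ge T$ and $Kr\le N$). Put $z=(M-(K-1)r)/u\ge0$, and let $\mathcal N_i=[1:N]$ in every slot. Use $(K-1)\alpha+\gamma$ slots in which $Y_i=\mathcal C$ and every $P_{ij}$ is the repetition code. Use $\lceil z\alpha\rceil+\gamma$ further slots with $\dim Y_i=T$ and $P_{ij}=0$.

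For $1\le s\le M$ we have $\min\{u,r+s\}\ge us/M$. Therefore $(K-1)r+z\min\{u,r+s\}\ge s$. It follows that $f(\mathcal N)\ge s\alpha+\gamma$ for $|\mathcal N|\ge r+s$, and Lemma 12 applies. Here
$$\frac d\alpha\to d_0=K-1+z=\frac{M+(K-1)(M-T)}{u},\qquad\frac\sigma\alpha\to Nd_0-M. \tag{5}$$

**User-privacy:** In Case 1 the code $P$ alone protects against only $t<T$ nodes. The next lemma shows that the matrices $\Gamma_n$ make up the difference.

**Lemma 13.** *In both cases, the law of the queries of any $T$ nodes is within $o(1)$ of a law that does not depend on $k$.*

*Proof:* Fix $|\mathcal T|=T$, restrict everything to these nodes, and put $w=(K-1)\alpha$. The key columns are uniform and independent of all other columns. They remain so under independent invertible row operations, so we may ignore them.

In Case 2 the same is true of the desired columns. The undesired columns of the $B_n$ form one common $d\times w$ matrix, which has rank $w$ with probability at least $1-q^{-\gamma}$. In that event the $\Gamma_n$ turn it into independent uniform matrices of rank $w$. These are within $o(1)$ of uniform, since $d\ge w+\gamma$.

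Now consider Case 1, and put $h=\hat x+\hat y$. Among the undesired columns of $B_n$, let $V_n$ be the $h$ rows of types I and II, and let $O_n$ be the rows of type III. The law of the queries is unchanged if we apply an independent invertible row operation before $\Gamma_n$. We multiply the first $h$ rows by a uniform invertible matrix $F_n$ and add a uniform matrix $F_n'$ times the rows of type III. This replaces $V_n$ by
$$U_n=F_nV_n+F'_nO_n .$$
The desired columns of the first $h$ rows stay uniform and independent of the rest.

It suffices to show that $(O,U)$ is within $o(1)$ of $O$ paired with an independent uniform $U$. Under that law, each node independently has $h$ uniform rows, $\hat p$ uniform rows supported on each of the $K$ files, and $\hat z-\hat p$ zero rows. Only the order of the rows can depend on $k$, and $\Gamma_n$ erases the order.

*Step 1: an injectivity property.* Let $P^\perp\subseteq\mathbb F_q^{\mathcal T}$ be the dual of the restricted code $P$. It has dimension $\ell$ and minimum distance $t+1$. Define
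$$\mathcal X=\{(X_n)_{n\in\mathcal T}:\ X_n\in\mathbb F_q^w,\ (X_n(j))_{n\in\mathcal T}\in P^\perp\text{ for every stripe }j\},$$
a space of dimension $\ell w$. Call $(O,U)$ *regular* if the map $X\mapsto(U_nX_n,O_nX_n)_{n\in\mathcal T}$ is injective on $\mathcal X$. This is equivalent to the same property for $(O,V)$. We show that it holds with probability $1-o(1)$.

A subspace $\Lambda\subseteq P^\perp$ of dimension $s\ge1$ has support of size at least $t+s$, by the Singleton bound. It also satisfies the standard product bound (see [19])
$$\dim(P*\Lambda)\ge t+s-1. \tag{6}$$
To check (6), choose an information set $\mathcal I$ of $\Lambda$ and a disjoint set $\mathcal J$ of $t-1$ coordinates in its support. A nonzero word of $P$ vanishing on $\mathcal J$ vanishes nowhere else. Its products with $\Lambda$ give $s$ independent words that vanish on $\mathcal J$. Furthermore, $P*\Lambda$ projects onto $\mathbb F_q^{\mathcal J}$, because $P$ does and $\mathcal J$ lies in the support of $\Lambda$. This proves (6).

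Fix a nonzero $X\in\mathcal X$. For each undesired file $g$, let $\Lambda_g$ be the span of the words $(X_n(j))_n$ with $j$ a stripe of that file, and let $s_g=\dim\Lambda_g$. Put $\Lambda=\sum_g\Lambda_g$ and $s=\dim\Lambda$, so $s_g\le s\le\ell$. The images of $X$ in different slots of $(O,V)$ are independent, and each is uniform on a subspace:

- For type I, the subspace is $P*\Lambda$, of dimension at least $t+s-1\ge s(T-1)/\ell$.
- For type II, its dimension is the support size of $\Lambda$, at least $t+s\ge sT/\ell$.
- For type III and file $g$, its dimension is the support size of $\Lambda_g$, at least $s_gT/\ell$.

At most $q^{\alpha\sum_gs_g}$ vectors $X$ have given spaces $(\Lambda_g)_g$. The expected number of them with zero image is therefore at most $q$ raised to the power
$$\frac{\ell\alpha-T\hat p}{\ell}\sum_gs_g-\frac s\ell\big((T-1)\hat x+T\hat y\big)\ \le\ -\frac s\ell\Big[(T-1)\hat x+T\hat y-(K-1)(\ell\alpha-T\hat p)\Big].$$
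The inequality uses $T\hat p\le\ell\alpha$. By (3), the bracket is at least $\gamma-O(1)$. The number of choices of $(\Lambda_g)_g$ is independent of $\alpha$. Hence $(O,U)$ is regular with probability $1-o(1)$.

*Step 2: the probability of a regular value.* Let $G_n$ be the first $\hat x$ rows of $F_n^{-1}$, and put $G'_n=-G_nF'_n$. The pair $(G,G')$ is independent of $O$. It is uniform conditioned on every $G_n$ having full row rank. For unconstrained uniform matrices, that event has probability $c\ge1-Tq^{-\hat y}$.

The type I rows of $V_n$ equal $G_nU_n+G'_nO_n$. So, given $(O,F,F')$, the tuple $U$ is uniform on the $q^{(Th-\ell\hat x)w}$ solutions of
$$\sum_{n\in\mathcal T}(G_nU_n+G'_nO_n)X_n=0\quad\text{for all }X\in\mathcal X. \tag{7}$$
Fix a regular value $(O,U)$. Then (7) says that each of the $\hat x$ rows of the concatenated matrix $(G,G')$ annihilates a fixed space of dimension $\ell w$. An unconstrained uniform pair does so with probability $q^{-\hat x\ell w}$. Therefore
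$$\Pr(U\mid O)\le c^{-1}q^{-\hat x\ell w}\,q^{-(Th-\ell\hat x)w}=c^{-1}q^{-Thw}.$$
Since $q^{-Thw}$ is the uniform probability of $U$, the required distance is at most
$$2\Pr(\text{not regular})+2(c^{-1}-1)=o(1).\qquad\Box$$

In either case, replace every tuple that fails the conclusion of Lemma 12 by the zero tuple. Lemma 11 then applies with $\beta=(1-o(1))\alpha$ and $\varepsilon=o(1)$. By (4) and (5), the pair
$$\Big(\frac M{Nd_0},\ \frac{Nd_0}M-1\Big) \tag{8}$$
is achievable. In particular, the capacity is positive whenever $m\ge1$: use Case 2 if $M=N$, and otherwise Case 1 with $e=1$, $p=0$, $x=M$ and large $y$.

*Proof of Theorem 1:* Theorems 8 and 9 give all the converse statements.

For (a), use Case 1 with $e=u$, which is allowed because $M\le T$. Then $\ell=M-1$. Take $x=M/u$ and $y=p=0$. Condition (3) is the hypothesis of (a), and $d_0=M/u$.

For (b), use Case 2.

For (c), use Case 1 with $e=1$, so that $\ell=m$. Take $p=0$, $x=M$ and $y=((K-1)m-(T-1)M)/T\ge0$. Then $d_0=(M+(K-1)m)/T$.

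In each case (8) equals $(C^*,1/C^*-1)$. $\Box$

*Proof of Theorem 2:* Theorem 10 gives the lower bound on $1/C$. If $M=N$, Case 2 gives $d_0=K-1+N/u$, which matches it.

If $M<N$ and $K$ is large, use Case 1 with $e=1$, $y=0$ and
$$x=\frac{ur}{T}\Big(1-\frac{N(T-1)}{T(K-1)}\Big)^{-1},\qquad p=\frac{M-x}N .$$
Since $u<M$ and $r<T$, we have $x=ur/T+O(1/K)<M$, so $p\ge0$. From $MT-Nm=ur$ we get $(K-1)(m-Tp)=(T-1)x$, so (3) holds. By (4),
$$d_0=\frac{(K-1)m}T+\frac Mu+\frac{u-T}{uT}\,x=\frac{(K-1)m}T+\frac Mu+\frac{(u-T)r}{T^2}+O(1/K).\qquad\Box$$

*Proof of Theorem 3:* We modify the scheme of [12] on the event that all its undesired coefficients vanish. The same event is exploited for PIR in [18].

Put $e=N-M-T+1\le u-1$ and take $q>u^2M$. Let $P$ be the Reed–Solomon code of dimension $T$ on the evaluation points of $\mathcal C$. Use $\alpha=u$ stripes and $d=M$ slots, without the matrices $\Gamma_n$.

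In every slot, each undesired stripe receives an independent uniform word of $P$ as its coefficient vector. Each slot has its own $M+T-1$ key symbols. Their $N\times(M+T-1)$ coefficient matrix is drawn uniformly, and independently for each slot, among the matrices with column space $Y$. The code $Y$ and the desired coefficients are chosen as follows.

*If some undesired coefficient is nonzero,* let $Y=P*\mathcal C$, of dimension $N-e$. In slot $i$, desired stripe $j$ receives an independent uniform word of $P$, plus the unit vector at node $i+j \pmod N$ if $j\le e$. The syndrome of slot $i$ with respect to $Y$ reveals the $e$ selected symbols. Each of the first $e$ stripes is read at $M$ distinct nodes, so the yield is at least $e$.

*If all undesired coefficients are zero,* let $Y=P$ and draw all desired coefficients uniformly. The syndromes give $uM$ linear equations in the $uM$ desired symbols. Their determinant is a polynomial of degree at most $uM$ in the coefficients. It is nonzero at the point where stripe $j$ has, in slot $i$, the unit vector at node $i+j\pmod N$, for all $j\le u$. By the Schwartz–Zippel lemma, the expected yield is at least $u(1-uM/q)>u-1\ge e$.

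In both events the answers are uniform on a coset of $Y^M$ determined by $W_k$, so the tuple is $k$-safe. Any $T$ nodes see independent uniform file coefficients. In each slot they also see a key matrix of rank $T$ whose law is invariant under invertible column operations. That matrix is therefore uniform among matrices of rank $T$, in both events. So their view does not depend on $k$.

The second event has positive probability, so the expected yield is some $\beta>e$. Lemma 11 with $\varepsilon=0$ shows that $\big(\frac\beta N,\frac{M+T-1}\beta\big)$ is achievable. Both strict inequalities follow. $\Box$

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, "Private information retrieval," *J. ACM*, 1998.

[2] Y. Gertner, Y. Ishai, E. Kushilevitz and T. Malkin, "Protecting data privacy in private information retrieval schemes," *Proc. STOC*, 1998.

[3] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

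[4] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," arXiv:1605.00635.

[5] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," arXiv:1609.08138.

[6] H. Sun and S. A. Jafar, "The capacity of symmetric private information retrieval," arXiv:1606.08828.

[7] Q. Wang and M. Skoglund, "Secure symmetric private information retrieval from colluding databases with adversaries," arXiv:1707.02152.

[8] R. Freij-Hollanti, O. Gnilke, C. Hollanti and D. Karpuk, "Private information retrieval from coded databases with colluding servers," arXiv:1611.02062.

[9] H. Sun and S. A. Jafar, "Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.," arXiv:1701.07807.

[10] R. Sun, R. Tao, J. Xu and Y. Zhang, "A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond," arXiv:2603.10769.

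[11] R. Sun and Y. Zhang, "The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers," arXiv:2610.37412.

[12] Q. Wang and M. Skoglund, "Linear symmetric private information retrieval for MDS coded distributed storage with colluding servers," arXiv:1708.05673.

[13] L. Holzbaur, R. Freij-Hollanti, J. Li and C. Hollanti, "Towards the capacity of private information retrieval from coded and colluding servers," arXiv:1903.12552.

[14] Q. Wang, H. Sun and M. Skoglund, "Symmetric private information retrieval with mismatched coded messages and randomness," *Proc. IEEE ISIT*, 2019.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[16] N. Alon, O. Goldreich and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Inf. Process. Lett.*, 2003.

[17] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," *Proc. CRYPTO*, 2016.

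[18] C. Tian, H. Sun and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, 2019.

[19] D. Mirandola and G. Zémor, "Critical pairs for the product Singleton bound," *IEEE Trans. Inf. Theory*, 2015.
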